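# Design-free partial heteroscedastic deconvolution in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on $d$ covariates observed exactly and one covariate observed with heteroscedastic error, with no assumption on the common law of the covariates. The regression function is Hölder of order $\beta$, the response has sub-exponential tails, and the loss is the squared error on the unit cube, integrated against the design. The error laws are known and are arbitrary bounded rescalings of finitely many regular densities, such as the normal and Laplace densities. For every such array we give a formula for the minimax risk, exact up to a logarithmic factor, and attain it without knowing $\beta$ within a compact range. The logarithm disappears for boundedly many groups of ordinary smooth errors, outside finitely many values of $\beta$. For $\beta\le(d+3)/2$, the formula reduces to one involving only the sum of the squared moduli of the error characteristic functions, which governs the existing theory. For larger $\beta$ it does not. For every $G\ge2$ there are then $G$ laboratories which together attain the error-free rate, up to a logarithm, while any $G-1$ of them are polynomially slower.

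## 1 Introduction

Regression data are often assembled from sources of unequal quality. Some covariates, such as age, are recorded exactly. Another, such as a biomarker, carries an error whose size depends on the laboratory or on the subject. The basic question is how much such a sample says about the regression function, and how its parts should be combined.

Let $(X_j,T_j,Y_j)$, $1\le j\le n$, be independent vectors in $\mathbb R^d\times\mathbb R\times\mathbb R$ with common law $P$, where $d\ge0$, and put $D=d+1$. We observe $(X_j,W_j,Y_j)$, where
$$
Y_j=r(X_j,T_j)+\varepsilon_j,\qquad W_j=T_j+U_j,\qquad \mathbb E(\varepsilon_j\mid X_j,T_j)=0. \tag{1.1}
$$
The errors $U_j$ are independent of each other and of all the $(X_k,T_k,Y_k)$. Their characteristic functions $\phi_j$ are known. We call the law of $(X_j,T_j)$ the design.

For identically distributed errors, optimal rates were found by Fan and Truong (1993), and exact covariates were added by Shi, Bai and Song (2020). Local polynomial estimators are due to Delaigle, Fan and Carroll (2009), and adaptive estimators to Comte and Taupin (2007) and Chichignoud et al. (2017). For heteroscedastic errors, Delaigle and Meister (2007, 2008) weight the deconvolved contribution of subject $j$ at frequency $v$ proportionally to $|\phi_j(v)|^2$. Their rates depend on the errors through the effective sample size
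$$
\sum_{j=1}^n|\phi_j(v)|^2 . \tag{1.2}
$$
Thiam (2026), which is our starting point, carries this weighting over to (1.1). That paper studies pointwise loss when $X$ and $T$ are independent, and leaves the data-driven choice of smoothing open.

These rates require a smooth design density that is bounded away from zero where $r$ is estimated. Without measurement error, such a condition is unnecessary when the loss is integrated against the design: the rate $n^{-2\beta/(2\beta+D)}$ holds for all designs (Györfi et al., 2002). In (1.1) the condition concerns a variable that is not observed. It also fails in a natural situation, namely when the exact covariates nearly determine the noisy one.

We remove the condition and find that (1.2) must be replaced by a function of two variables,
$$
I_n(v,p)=\sum_{j=1}^n\frac{p^2}{p+|\phi_j(v)|^{-2}-1},\qquad v\ge1,\quad 0<p\le1 . \tag{1.3}
$$
Here $p$ represents the mean square, under the design, of an oscillation of unit amplitude and frequency $v$. It is small when the design gathers near the zeros of the oscillation. The denominator adds the sampling variance $p$ to the variance of $e^{ivU_j}/\phi_j(v)$. At $p=1$ we recover (1.2).

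Under the assumptions of Section 2 on $r$, on the tails of $Y$ and on the error laws, we prove that the minimax risk over all designs is, up to a logarithmic factor,
$$
\lambda_n(\beta)=\sup\big\{p\,v^{-2\beta}:\ v\ge1,\ 0<p\le1,\ I_n(v,p)\le v^{2\beta+D}\big\}. \tag{1.4}
$$
This changes the answer to the pooling question. With boundedly many laboratories, the sum (1.2) is comparable to its largest term, so one laboratory determines the classical rate. In (1.4) every laboratory can be indispensable. In our example the most precise one is needed for the *lowest* frequencies and the least precise one for the *highest*.

Degenerate designs are a known difficulty in linear errors-in-variables models. See Gleser and Hwang (1987) and, for high-dimensional prediction, the preprint arXiv:2612.42617. Lower bounds on the design density have also been removed in locally private Lipschitz regression, where the statistician chooses the noise (Györfi and Kroll, 2022). We know of no earlier design-free rate for arbitrary error scales in (1.1).

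The proof uses four existing ideas:

- deconvolution of a loss function (Loustau and Marteau, 2015);
- separate estimation of each link of a chain (Bartl and Mendelson, 2025);
- iterated localization (Koltchinskii, 2006);
- weighted Fekete points (Saff and Totik, 1997).

The main obstacle is that a function which is small under the design need not stay small after kernel smoothing. Lemma 1 gives a nonlinear smoother that preserves smallness under every design at once.

Section 2 contains the assumptions and the two theorems. Section 3 evaluates (1.4) in examples, and Section 4 gives the proofs.

## 2 Assumptions and main results

Write $f^{\rm ft}(v)=\int e^{ivt}f(t)\,dt$. Throughout, the errors satisfy the following conditions.

**(A1)** $U_j=\sigma_j\xi_j$ with $\sigma_j\in[0,1]$. The density of $\xi_j$, called its shape, belongs to a fixed finite family. Each shape $f$ has a finite second moment, is absolutely continuous, and satisfies $\int f'^2/f<\infty$.

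**(A2)** Each shape is either *ordinary smooth* of some order $\alpha>3/2$,
$$
c(1+|v|)^{-\alpha}\le|f^{\rm ft}(v)|\le C(1+|v|)^{-\alpha},\qquad |(f^{\rm ft})'(v)|\le C(1+|v|)^{-\alpha-1},
$$
or *supersmooth* of some order $\gamma>0$,
$$
c\,e^{-C|v|^\gamma}\le|f^{\rm ft}(v)|,\qquad |f^{\rm ft}(v)|+|(f^{\rm ft})'(v)|\le Ce^{-c|v|^\gamma}.
$$

Laplace, normal and logistic errors are covered and may be mixed in one sample. The scales are arbitrary and may depend on $n$. The value $\sigma_j=0$ means that $T_j$ is observed exactly.

For $\beta>0$ let $m=\lceil\beta\rceil$. Let $\|g\|_\beta$ be the smallest constant that bounds both the partial derivatives of $g:\mathbb R^D\to\mathbb R$ of order at most $m-1$ and the quotients
$$
|\partial^kg(z)-\partial^kg(z')|\big/|z-z'|_1^{\beta-m+1},\qquad |k|=m-1,\quad 0<|z-z'|_1\le1 .
$$
This norm is nondecreasing in $\beta$. Fix $L>0$ and $B\ge e$, and let $\mathcal P_\beta$ be the class of pairs $(P,r)$ such that:

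**(B1)** $\mathbb E(Y\mid X,T)=r(X,T)$ and $\|r\|_\beta\le L$.

**(B2)** $\mathbb E(e^{|Y|}\mid X,T)\le B$ almost surely.

We write $P$ for the pair and $r_P$ for its second member. The design may be discrete, singular or unbounded, and $X$ and $T$ may be dependent. Define
$$
\mathcal R(\widehat r,P)=\mathbb E\int_{[0,1]^D}(\widehat r-r_P)^2\,dP_{(X,T)},\qquad R_n(\beta)=\inf_{\widehat r}\sup_{P\in\mathcal P_\beta}\mathcal R(\widehat r,P).
$$

Fix $0<\beta_-\le\beta_+<\infty$. Constants $c,C$, and those implicit in $\asymp$, may depend on $d,L,B,\beta_\pm$ and the family of shapes. They never depend on $n$ or on the $\sigma_j$. Since $I_n(1,1/n)\le1$, we have $1/n\le\lambda_n(\beta)\le1$.

**Theorem 1.** *Assume (A1)–(A2).*

1. *There is a single estimator $\widehat r_n$ such that, for all $\beta\in[\beta_-,\beta_+]$,*
$$
\sup_{P\in\mathcal P_\beta}\mathcal R(\widehat r_n,P)\le C\,\lambda_n(\beta)\,\log^{4\beta+4}\big(e/\lambda_n(\beta)\big).
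$$
2. *For all such $\beta$, $R_n(\beta)\ge c\,\lambda_n(\beta)$. This remains true if $Y$ is binary, $X$ is uniform on $[0,1]^d$, and $T$ has a density on $\mathbb R$ and is independent of $X$.*

The designs used in the second part put a fixed positive fraction of their mass in the cube, but are not supported in it.

The logarithm can be removed under two further conditions.

**(C1)** The subjects form at most $G$ groups. Within a group the shape is the same, and the scales are all zero or lie within a factor $2$ of each other.

**(C2)** All shapes are ordinary smooth, and $\beta\ne\alpha+D/2$ for each of their orders $\alpha$. Moreover, either $\beta\neq1+D/2$, or all nonzero scales are at least some $\sigma_0>0$.

**Theorem 2.** *Under (A1)–(A2) and (C1)–(C2), $R_n(\beta)\asymp\lambda_n(\beta)$, with constants that may also depend on $\beta$, $G$ and $\sigma_0$.*

## 3 Examples

Let $\lambda_n^\circ(\beta)$ be (1.4) restricted to $p=1$. It is the usual balance between the squared bias $v^{-2\beta}$ and the variance $v^D/\sum_j|\phi_j(v)|^2$. Our first corollary shows that $1+D/2$ is the exact limit of its validity. In this section, constants may also depend on the fixed parameters of each example.

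**Corollary 1.** *Assume (A1)–(A2).*

1. *If $\beta\le1+D/2$, then $\lambda_n(\beta)\asymp\lambda_n^\circ(\beta)$ for every array of errors.*
2. *Let $\Delta=2\beta-2-D>0$ and $G\ge2$, and fix one shape. For $q\ge2$, let laboratory $i=1,\dots,G$ have sample size and squared scale*
$$
n_i=\lceil q^{2\beta G+iD}\rceil,\qquad \sigma_{(i)}^2=q^{-2\beta G+iD+(i-1)\Delta},
$$
*and let $n=\sum_in_i$. Then $\lambda_n(\beta)\asymp n^{-2\beta/(2\beta+D)}$. If any one laboratory is discarded, the minimax risk is at least*
$$
c\,n^{-2\beta/(2\beta+D)+\iota},\qquad \iota=\frac{\min(\Delta,D)}{4G(2\beta+D)} .
$$
*Yet laboratory $G$ alone has $\lambda^\circ\asymp n^{-2\beta/(2\beta+D)}$.*

The proof shows that laboratory $i$ is responsible for the frequencies in $[q^{i-1},q^i]$. The first $G-1$ laboratories contribute a vanishing fraction of (1.2) at every frequency up to $q^G$, but none of them can be dropped.

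**Corollary 2.**

1. *Suppose that $n_0$ subjects are measured exactly, where $1\le n_0\le n/2$. Suppose that the others share an ordinary smooth shape of order $\alpha$ satisfying (A1), with scales at least $\sigma_0>0$. If $\kappa=\beta-\alpha-D/2>0$, then*
$$
R_n(\beta)\asymp\min\Big\{n_0^{-\frac{2\beta}{2\beta+D}},\ \ n^{-\frac12},\ \ n_0^{-\frac{\kappa}{\kappa+D}}\,n^{-\frac{D}{2(\kappa+D)}}\Big\}.
$$
2. *For normal errors with $\sigma_j=(j/n)^{1/\tau}$, where $\tau>0$, we have $R_n(\beta)=n^{-\varrho+o(1)}$ with*
$$
\varrho=\min\Big\{\frac{2\beta}{2\beta+D+\tau},\ \frac{2}{2+\min(\tau,2)}\Big\}.
$$

In the first part, the first two terms are the minimax risks of the two subsamples taken separately. For $n_0\asymp n^a$, the third is polynomially smaller than both when $1/2<a<(2\beta+D)/(2\beta+2\alpha+D)$. Table 1 gives an instance.

| Sample used | Minimax risk | $\lambda^\circ$ |
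|---|---|---|
| Exact subjects | $n^{-1/2}$ | $n^{-1/2}$ |
| Noisy subjects | $n^{-1/2}$ | $n^{-5/8}$ |
| All subjects | $n^{-11/20}$ | $n^{-5/8}$ |

*Table 1. Orders of magnitude for $d=1$, $\beta=5$, Laplace errors and $n_0\asymp n^{3/5}$.*

### Conclusion

Under (A1)–(A2), the design-free difficulty of model (1.1) is described by (1.3), of which the usual effective sample size is one section. Our estimator uses covering nets and is not a practical algorithm, so we report no simulations. We do not know the smallest possible logarithmic factor in Theorem 1. Several noisy covariates are not covered, because Lemma 1 relies on interpolation in one variable. Designs that differ between laboratories are not covered either.

## 4 Proofs

For a shape $f$, put $\varkappa(y)=y^2+y^{2\alpha}$ in the ordinary smooth case and $\varkappa(y)=y^2e^{y^\gamma}$ in the supersmooth case. Then $\varkappa(ay)\ge a^2\varkappa(y)$ for $a\ge1$, and
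$$
\varkappa(cy)\le|f^{\rm ft}(y)|^{-2}-1\le\varkappa(Cy),\qquad y\ge0 .
$$
Near zero this follows from the finite, nonzero variance. On compact subsets of $(0,\infty)$ it follows from $0<|f^{\rm ft}|<1$, and at infinity from (A2). With $\varkappa_j$ corresponding to subject $j$, define
$$
\nu_j(v)=\varkappa_j(\sigma_jv),\qquad \bar I(v,p)=\sum_{j=1}^n\frac{p^2}{p+\nu_j(v)} .
$$

Call $(v,p)\in[1,\infty)\times(0,1]$ *feasible* if $\bar I(v,p)\le v^{2\beta+D}$, and call $pv^{-2\beta}$ its *value*. Let $\bar\lambda(\beta)$ be the supremum of the feasible values. Since $\bar I(Cv,p)\le I_n(v,p)\le\bar I(cv,p)$, multiplying $v$ by a constant turns a pair satisfying either constraint into one satisfying the other. Hence $\bar\lambda(\beta)\asymp\lambda_n(\beta)$, and likewise under the restriction $p=1$.

For $\beta\le\beta'$ we have
$$
\bar\lambda(\beta)^{\beta'/\beta}\le\bar\lambda(\beta')\le\bar\lambda(\beta). \tag{4.1}
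$$
Indeed, a pair feasible for $\beta$ is feasible for $\beta'$. Conversely, if $(v,p)$ is feasible for $\beta'$, then $(v,pv^{2\beta-2\beta'})$ is feasible for $\beta$, because $\bar I(v,ap)\le a\bar I(v,p)$ for $a\le1$.

For a number $A\ge1$, to be given by Lemma 2, and $\mathcal J\subset\{1,\dots,n\}$, put
$$
M_\beta(v,\lambda;\mathcal J)=\sum_{j\in\mathcal J}\frac{\lambda^2}{\lambda v^D+v^{D-2\beta}\nu_j(Av)} .
$$
We omit $\mathcal J$ for the full sample, in which case $M_\beta(v,\lambda)=v^{-2\beta-D}\bar I(Av,\lambda v^{2\beta})$. The definitions give
$$
aM_\beta(v,\lambda;\mathcal J)\le M_\beta(v,a\lambda;\mathcal J)\le a^2M_\beta(v,\lambda;\mathcal J)\qquad(a\ge1), \tag{4.2}
$$
$$
M_\beta(v,\lambda)>1\qquad\text{if }\lambda>A^{2\beta}\bar\lambda(\beta)\text{ and }1\le v\le\lambda^{-1/(2\beta)} . \tag{4.3}
$$
Each term of $M_\beta$ is at most $\lambda$. Suppose that $M_\beta(v,\lambda)\ge1$ and that each index is put in $\mathcal J$ independently with probability $\pi$. Chernoff's bound then gives
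$$
\mathbb P\big\{M_\beta(v,\lambda;\mathcal J)<\tfrac\pi2M_\beta(v,\lambda)\big\}\le e^{-\pi/(8\lambda)}. \tag{4.4}
$$

Fix a smooth function $\chi$, equal to $1$ on $[0,1]^D$ and supported in $[-1,2]^D$. Let $\mathcal G_\beta$ be the set of functions supported in $[-1,2]^D$ with $\|g\|_\beta\le L_1$. We choose $L_1$ so that, for every $\beta\le\beta_+$, this set contains $\chi$ and all $\chi g$ with $\|g\|_\beta\le2L$.

By the Kolmogorov–Tikhomirov theorem (van der Vaart and Wellner, 1996, Theorem 2.7.1), for $v\ge1$ every subset of $\mathcal G_\beta$ contains a $Cv^{-\beta}$-net of itself, in the uniform norm, with at most $\exp(Cv^D)$ elements. The proof discretizes Taylor coefficients on a grid of mesh $1/v$, and gives a constant that is uniform in $\beta\in[\beta_-,\beta_+]$.

**Lemma 1.** *There is $C_1\ge1$ with the following property. For $g\in\mathcal G_\beta$, $v\ge1$ and $\delta>0$, there is a Borel function $\mathcal S_{v,\delta}g$, infinitely differentiable in $t$, such that at every point*
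$$
|\mathcal S_{v,\delta}g|\le2m(|g|+\delta), \tag{4.5}
$$
$$
\big|\partial_t^k\mathcal S_{v,\delta}g-\mathbf 1_{\{k<m\}}\partial_t^kg\big|\le C_1^{k+1}k!^2\,v^{k-\beta},\qquad k\ge0. \tag{4.6}
$$

### Proof of Lemma 1

Fix $x$ and put $\rho(t)=|g(x,t)|+\delta$. For $l\in\mathbb Z$ let $J_l=[\frac{l-1}{2v},\frac{l+1}{2v}]$. On $J_l^m$ consider
$$
V(t_1,\dots,t_m)=\prod_{a<b}|t_a-t_b|\Big/\prod_a\rho(t_a).
$$
In a fixed enumeration of the rational points of $J_l^m$, take the first at which $V$ exceeds half its supremum. This choice is Borel in $x$.

Let $\ell_1,\dots,\ell_m$ be the Lagrange basis polynomials of these nodes. Replacing $t_a$ by $t\in J_l$ multiplies $V$ by $|\ell_a(t)|\rho(t_a)/\rho(t)$, so this factor is at most $2$. The interpolant $q_l=\sum_ag(x,t_a)\ell_a$ therefore satisfies $|q_l|\le2m\rho$ on $J_l$.

By Rolle's theorem, each derivative of $q_l-g(x,\cdot)$ of order $k<m$ vanishes somewhere in $J_l$. Since $q_l^{(m-1)}$ is constant, the Hölder condition and successive integrations give
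$$
|\partial_t^k(q_l-g)|\le L_1v^{k-\beta}\quad\text{on }J_l,\qquad k<m .
$$
This bound does not depend on the position of the nodes.

Let $\vartheta$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with the density proportional to $\exp\{-1/(1-4t^2)\}$ on $(-1/2,1/2)$. It is nonnegative and supported in $[-1,1]$, its integer translates sum to one, and $\|\vartheta^{(k)}\|_\infty\le C^{k+1}k!^2$. Define
$$
\mathcal S_{v,\delta}g(x,t)=\sum_l\vartheta(2vt-l)\,q_l(t).
$$
Then (4.5) holds.

For (4.6), let $q$ be the Taylor polynomial of degree $m-1$ of $g(x,\cdot)$ at a point $t_0$. We have $\mathcal S_{v,\delta}g-q=\sum_l\vartheta(2v\,\cdot-l)(q_l-q)$. At most three intervals $J_l$ contain $t_0$, and for these $|(q_l-q)^{(k)}(t_0)|\le L_1v^{k-\beta}$ for all $k\ge0$. Leibniz's formula gives (4.6) at $t_0$. $\square$

For Borel functions $H(x,t)$ that are smooth in $t$, define
$$
|H|_v=\sup_{k\ge0}\frac{\|\partial_t^kH\|_\infty}{(C_1v)^kk!^2}.
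$$
This norm is nonincreasing in $v$. Since $\sum_l\binom kl^{-1}\le3$, it satisfies $|HH'|_v\le3|H|_v|H'|_v$.

Suppose that $g,g'\in\mathcal G_\beta$ and $\|g-g'\|_\infty\le Cv^{-\beta}$. On an interval of length $1/v$, the Taylor polynomial of $g-g'$ in $t$ is bounded by $Cv^{-\beta}$. Markov's inequality for polynomials then gives $\|\partial_t^k(g-g')\|_\infty\le Cv^{k-\beta}$ for $k<m$. Together with (4.6), this yields
$$
|\mathcal S_{v,\delta}g|_v\le C\quad(v\ge1),\qquad |\mathcal S_{v,\delta}g-\mathcal S_{v/2,\delta}g'|_v\le Cv^{-\beta}\quad(v\ge2). \tag{4.7}
$$

**Lemma 2.** *Let $0<\epsilon\le1/2$. There is $1\le A\le C\log^2(1/\epsilon)$, with $A=1$ if all shapes are ordinary smooth, such that the following holds. For each $v\ge1$ there are linear maps $H\mapsto\widetilde H$ and $H\mapsto\mathcal D_jH$ such that, whenever $|H|_v\le1$,*
$$
\|\widetilde H-H\|_\infty\le\epsilon,\qquad \mathbb E\,\mathcal D_jH(x,t+U_j)=\widetilde H(x,t),
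$$
$$
\operatorname{Var}\mathcal D_jH(x,t+U_j)\le C\nu_j(Av),\qquad \|\mathcal D_jH\|_\infty^2\le C\{1+\nu_j(Av)\}.
$$

### Proof of Lemma 2

Let $K^{\rm ft}$ be real, smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $K_V=VK(V\cdot)$. All convolutions act on $t$.

We have $\|H-K_V*H\|_\infty\le CV^{-1}\|\partial_tH\|_\infty$. As convolution operators, $\mathrm{Id}-K_V=(\mathrm{Id}-K_V)(\mathrm{Id}-K_{V/2})^k$ for every $k$. Hence, for $a\ge1$,
$$
\|H-K_{av}*H\|_\infty\le C\inf_{k\ge0}(Ck^2/a)^k\le Ce^{-c\sqrt a}.
$$
Choose a power of two $a_0\le C\log^2(1/\epsilon)$ for which this is at most $\epsilon$, and set $\widetilde H=K_{a_0v}*H$. Then $\widetilde H=\sum_aH_a$, the sum being over $a=1,2,4,\dots,a_0$, with $H_1=K_v*H$ and $H_a=(K_{av}-K_{av/2})*H$ for $a\ge2$. These functions satisfy
$$
\|H_a\|_\infty\le Ce^{-c\sqrt a},\qquad H_a=K_{2av}*H_a,\qquad \|\partial_tH_a\|_\infty\le Cav\|H_a\|_\infty .
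$$

Let $K_{j,V}$ be the deconvolution kernel with Fourier transform $K^{\rm ft}(\omega/V)/\phi_j(-\omega)$, so that $\mathbb EK_{j,V}(t+U_j)=K_V(t)$. Define $\mathcal D_jH=\sum_aK_{j,2av}*H_a$, which has the required mean.

Put $y=\sigma_jV$. Rescaling, the inequality $\|F\|_1\le C(\|F^{\rm ft}\|_2+\|(F^{\rm ft})'\|_2)$, and (A2) give
$$
\|K_{j,V}-K_V\|_1\le Cy\sup_{|\omega|\le2y}|(1/f^{\rm ft})'(\omega)|\le\nu_j(CV)^{1/2}.
$$
Moreover,
$$
\mathbb E|H_a(x,t+U_j)-H_a(x,t)|^2\le C(av\sigma_j)^2\|H_a\|_\infty^2\le C\nu_j(av)\|H_a\|_\infty^2 .
$$
Thus both $\|\mathcal D_jH-\widetilde H\|_\infty$ and the standard deviation of $\mathcal D_jH(x,t+U_j)$ are at most
$$
C\sum_ae^{-c\sqrt a}\,\nu_j(Cav)^{1/2}.
$$
In general this is at most $C\nu_j(Av)^{1/2}$ with $A=Ca_0$. For an ordinary smooth shape, $\nu_j(Cav)\le Ca^{2\alpha}\nu_j(v)$, so we may take $A=1$. $\square$

We write $QF$ for the integral of $F(x,t,y)$ under $Q$, and $\|\cdot\|_Q$ for the $L^2(Q)$ norm. Call a set $\mathcal C\subset\mathcal P_\beta$ *$(\beta,\delta)$-coherent* if, for all $Q,Q'\in\mathcal C$:

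- (a) every $\psi\in\mathcal G_\beta$ with $\|\psi\|_Q\le\delta$ satisfies $\|\psi\|_{Q'}\le2\delta$;
- (b) $\|\chi(r_Q-r_{Q'})\|_Q\le\delta$.

Property (a) records what has been learned about the design, and (b) what has been learned about the regression function. The whole class $\mathcal P_\beta$ is $(\beta,L_1)$-coherent. The next lemma halves $\delta$.

**Lemma 3.** *There are constants $C_2$ and $c_2\in(0,1/2]$ with the following property. Let $\mathcal C$ be $(\beta,\delta)$-coherent with $\delta\le L_1$, and let $A$ be given by Lemma 2 for some $\epsilon\le c_2\delta^2$. Suppose that $u\ge1$ and*
$$
\sum_{s\ge0:\ 2^{\beta s}\le C_2/\delta}\Big\{\frac{u}{M_\beta(2^s,\delta^2;\mathcal J)}\Big\}^{1/2}\le c_2 . \tag{4.8}
$$
*Then one can construct from the observations in $\mathcal J$ a set $\mathcal C'\subset\mathcal C$, with countably many possible values, which is always $(\beta,\delta/2)$-coherent. Under any $P\in\mathcal C$, it contains $P$ with probability at least $1-e^{-u}$.*

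### Proof of Lemma 3

*The chain.* Let
$$
\Psi=\{\psi\in\mathcal G_\beta:\ \|\psi\|_Q\le2\delta\text{ for all }Q\in\mathcal C\}.
$$
For each $s\ge0$, take $C2^{-\beta s}$-nets of $\mathcal G_\beta$ and of $\Psi$, contained in these sets and of size at most $\exp(C2^{sD})$. For $g\in\mathcal G_\beta$, let $g_s$ be the image under $\mathcal S_{2^s,\delta}$ of a nearest point of the first net. For $\psi\in\Psi$, define $\psi^s$ in the same way from the second net. Lemma 1 gives
$$
\|g_s-g\|_\infty\le C_32^{-\beta s},\qquad\|\psi^s-\psi\|_\infty\le C_32^{-\beta s},\qquad \|\psi^s\|_Q\le6m\delta\quad(Q\in\mathcal C).
$$
The last bound holds even at the coarsest levels, which is the purpose of (4.5).

Put $\eta=1/(48L+96)$. Let $S\ge0$ be the least integer with $C_32^{-\beta S}\le\eta\delta$. Then $2^{\beta S}\le C_2/\delta$ for a suitable constant $C_2$.

For $\theta=(a,b,\psi)\in\mathcal G_\beta^2\times\Psi$, put $F^\theta_s=(ya_s+b_s)\psi^s$ and $F^\theta_{-1}=0$. Write
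$$
F_s^\theta-F_{s-1}^\theta=yH_{s,1}+H_{s,2}.
$$
By (4.7), the product inequality and the bound on $\|\psi^s\|_Q$,
$$
|H_{s,i}|_{2^s}\le C2^{-\beta s},\qquad \|H_{s,i}\|_Q\le C\delta\quad(Q\in\mathcal C),\qquad i=1,2. \tag{4.9}
$$
As $\theta$ varies, there are at most $\exp(C2^{sD})$ different pairs $(H_{s,1},H_{s,2})$.

*Pooling.* Put $p_s=\delta^22^{2\beta s}$, $\nu_{js}=\nu_j(A2^s)$ and $M_s=M_\beta(2^s,\delta^2;\mathcal J)$. Then
$$
N_s:=\sum_{j\in\mathcal J}\frac1{p_s+\nu_{js}}=\delta^{-4}2^{s(D-2\beta)}M_s .
$$
Using Lemma 2 with $v=2^s$, define
$$
Z_{js}=\frac{Y_j\,\mathcal D_jH_{s,1}(X_j,W_j)+\mathcal D_jH_{s,2}(X_j,W_j)}{N_s\,(p_s+\nu_{js})}.
$$
Let $\widehat F^\theta$ be $\sum_{s\le S}\sum_{j\in\mathcal J}Z_{js}$, rounded to the nearest multiple of $\eta\delta^2/3$. Set
$$
\mathcal C'=\{Q\in\mathcal C:\ |QF_S^\theta-\widehat F^\theta|\le\eta\delta^2\text{ for all }\theta\}.
$$
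Only finitely many different statistics $\widehat F^\theta$ occur, so $\mathcal C'$ has countably many possible values.

*Coverage.* Let the true law be $P\in\mathcal C$. The weights sum to one at each level. By Lemma 2 and (4.9), the unrounded sum has bias at most $C\epsilon\sum_s2^{-\beta s}$ as an estimator of $PF_S^\theta$. This is at most $\eta\delta^2/3$ if $c_2$ is small. The same results give
$$
\mathbb E\{\mathcal D_jH_{s,i}(X_j,W_j)\}^2\le C2^{-2\beta s}(p_s+\nu_{js}),\qquad \|\mathcal D_jH_{s,i}\|_\infty\le C2^{-\beta s}(1+\nu_{js})^{1/2}.
$$
Since $p_s\le C_2^2$ for $s\le S$, we have $(1+\nu_{js})^{1/2}/(p_s+\nu_{js})\le C/p_s$. By (B2), $\mathbb E(|Y_j|^q\mid X_j,T_j,U_j)\le Bq!$. It follows that, for all integers $q\ge2$,
$$
\sum_{j\in\mathcal J}\mathbb E|Z_{js}|^q\le\frac{q!}2\,\frac{C2^{-2\beta s}}{N_s}\Big(\frac{C2^{-\beta s}}{p_sN_s}\Big)^{q-2}\le\frac{q!}2\,\frac{C\delta^4}{2^{sD}M_s}\Big(\frac{C\delta^2}{2^{sD}M_s}\Big)^{q-2}.
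$$

Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) states the following. If independent variables satisfy $\sum_j\mathbb E|Z_j|^q\le\frac12q!\,Vw^{q-2}$ for all $q\ge2$, then their centered sum exceeds $\sqrt{2Vz}+wz$ in absolute value with probability at most $2e^{-z}$.

Apply it with $z$ a large multiple of $u2^{sD}$, and take a union bound over the pairs $(H_{s,1},H_{s,2})$ and over $s$. With probability at least $1-e^{-u}$, for all $\theta$,
$$
\sum_{s\le S}\Big|\sum_{j\in\mathcal J}(Z_{js}-\mathbb EZ_{js})\Big|\le C\delta^2\sum_{s\le S}\Big(\sqrt{\frac u{M_s}}+\frac u{M_s}\Big).
$$
By (4.8), this is at most $\eta\delta^2/3$ if $c_2$ is small. On this event $P\in\mathcal C'$.

*Coherence.* Suppose that $R\in\mathcal C$ and $\|r_Ra+b\|_R\le2\delta$. Conditioning on $(X,T)$ replaces $y$ by $r_R$, so
$$
\big|RF_S^\theta-R[(ya+b)\psi]\big|\le\eta\delta\,\|r_Ra+b\|_R+(L+1)\eta\delta\,\|\psi^S\|_R\le(3L+5)\eta\delta^2,
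$$
where we used $\|\psi^S\|_R\le2\delta+\eta\delta\le3\delta$. Now let $Q,Q'\in\mathcal C'$. If $\|r_Ra+b\|_R\le2\delta$ for both $R=Q$ and $R=Q'$, we obtain
$$
\big|(Q-Q')[(ya+b)\psi]\big|\le(6L+12)\eta\delta^2=\delta^2/8 . \tag{4.10}
$$

To prove (a), let $\psi\in\mathcal G_\beta$ with $\|\psi\|_Q\le\delta/2$. The coherence of $\mathcal C$ gives $\psi\in\Psi$. Taking $a=0$ and $b=\psi$ in (4.10) yields $\|\psi\|_{Q'}^2\le\delta^2/4+\delta^2/8\le\delta^2$.

To prove (b), let $\psi=\chi(r_Q-r_{Q'})$, which lies in $\Psi$ by the coherence of $\mathcal C$. Take $a=\chi$ and $b=-\chi(r_Q+r_{Q'})/2$. Then $r_Qa+b=\psi/2$ and $r_{Q'}a+b=-\psi/2$. Inequality (4.10) becomes
$$
\tfrac12\big(\|\psi\|_Q^2+\|\psi\|_{Q'}^2\big)\le\delta^2/8,
$$
so $\|\psi\|_Q\le\delta/2$. $\square$

**Lemma 4.** *Let $\delta_k=L_12^{-k}$. For $0\le k<\bar k$, suppose that we are given a nondecreasing sequence $\beta_k\in[\beta_-,\beta_+]$, numbers $u_k\ge1$ and disjoint sets $\mathcal J_k$. Suppose that $\epsilon\le c_2\delta_k^2$ and that (4.8) holds for $(\beta_k,\delta_k,u_k,\mathcal J_k)$. Then there is an estimator such that*
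$$
\mathcal R(\widehat r,P)\le\delta_{k^*}^2+\sum_{k<k^*}\delta_k^2e^{-u_k}
$$
*whenever $k^*\le\bar k$ and $P\in\mathcal P_\beta$, with $\beta\in[\beta_-,\beta_+]$ and $\beta\ge\beta_k$ for all $k<k^*$.*

### Proof of Lemma 4

Start from $\mathcal C_0=\mathcal P_{\beta_-}$. Obtain $\mathcal C_{k+1}$ by applying Lemma 3 to $\mathcal C_k\cap\mathcal P_{\beta_k}$, with the observations in $\mathcal J_k$. This input set is $(\beta_k,\delta_k)$-coherent by induction, because the classes $\mathcal G_\beta$ decrease with $\beta$.

Fix in advance one element of each of the countably many nonempty sets that can occur. Let $\widehat r=r_Q$, where $Q$ is the chosen element of the last nonempty $\mathcal C_k$. This estimator is measurable.

If $P\in\mathcal C_k$, then also $Q\in\mathcal C_k$, and by (b) the loss is at most $\delta_k^2$. For $k<k^*$, conditioning on the earlier blocks shows that $P\in\mathcal C_k\setminus\mathcal C_{k+1}$ has probability at most $e^{-u_k}$. Summing over $k$ gives the bound. $\square$

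### Proof of Theorem 1

**First part.** Put $\ell=\log(e/\bar\lambda(\beta_+))$ and $\epsilon=c_2\bar\lambda(\beta_+)$, so that $A\le C\ell^2$. Let $\mu_k=\delta_k^2/(C_0\ell^4)$, where $C_0\ge\max(1,L_1^2,C_2^2)$ is a large constant.

Call $\beta\in[\beta_-,\beta_+]$ *admissible at $k$* if $M_\beta(v,\mu_k)\ge1$ for all $1\le v\le\mu_k^{-1/(2\beta)}$. The admissible values form a closed set by continuity, and this set shrinks as $k$ grows.

Let $\bar k$ be the first $k$ at which this set is empty or $\delta_k^2<\bar\lambda(\beta_+)$. For $k<\bar k$, let $\beta_k$ be the least admissible value and put $u_k=\ell$. Then $\bar k\le C\ell$. Each sum (4.8) has at most $C\ell$ terms, and all of them satisfy $2^s\le\mu_k^{-1/(2\beta_k)}$. The constants here do not depend on $C_0$.

If $\bar k\ge1$, assign the indices independently and uniformly to $\bar k$ blocks. By (4.4), the probability that $M_{\beta_k}(2^s,\mu_k;\mathcal J_k)<1/(2\bar k)$ for one of these pairs $(k,s)$ is at most $C\ell^2e^{-cC_0\ell^3}$. This is less than one for large $C_0$. Fix an assignment for which no such inequality holds. By (4.2),
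$$
M_{\beta_k}(2^s,\delta_k^2;\mathcal J_k)\ge cC_0\ell^3 .
$$
The left side of (4.8) is therefore at most $CC_0^{-1/2}\le c_2$. Let $\widehat r_n$ be the estimator of Lemma 4.

Now let $P\in\mathcal P_\beta$, and let $k^*$ be the first $k$ with $\mu_k\le A^{2\beta}\bar\lambda(\beta)$. For $k<k^*$, the value $\beta$ is admissible by (4.3), and $\delta_k^2\ge\bar\lambda(\beta_+)$ by (4.1). Thus $k^*\le\bar k$, and $\beta_k\le\beta$ for $k<k^*$. Lemma 4 gives
$$
\mathcal R(\widehat r_n,P)\le C_0\ell^4A^{2\beta}\bar\lambda(\beta)+Ce^{-\ell}\le C\ell^{4\beta+4}\bar\lambda(\beta).
$$
Finally, $\ell\le C\log(e/\lambda_n(\beta))$ by (4.1).

**Second part.** Let $(v,p)$ be feasible. We show that $R_n(\beta)\ge cpv^{-2\beta}$. Put $N=\lceil C_4v\rceil$ and $h=1/N$, where $C_4\ge4$ is a constant chosen below.

*The design.* Let $X$ be uniform on $[0,1]^d$ and $\zeta$ uniform on $[-1/4,1/4]$. Let $J$ be an integer variable with
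$$
\mathbb P(J=a)=c_hh/w_a,\qquad w_a=1+(ah)^2,
$$
where the normalizing constant satisfies $c_h\asymp1$. Take these variables independent, and set $T=h(J+\sqrt p\,\zeta)$.

*The regression functions.* Let $\Theta(\omega)=1-\varsigma(\cos\omega)$, where $\varsigma$ is smooth, odd and equal to $1$ on $[\cos1,1]$. Then $\Theta$ vanishes on $[-1,1]$, and $\Theta(\omega)+\Theta(\omega+\pi)=2$. Write $\Theta(\omega)=\sum_a\theta_ae^{ia\omega}$. The coefficients are real and rapidly decreasing, with $\theta_0=1$ and $\theta_a=0$ for all other even $a$.

Take a nonzero smooth function $\varphi$ supported in $(0,1)^d$, with $\varphi=1$ if $d=0$. Take a smooth function $\rho$ supported in $(-1/2,1/2)$, with $\rho(t)=t$ for $|t|\le1/4$. Let $\Lambda$ be the set of pairs $(k,l)$ with $k\in\{0,\dots,N-1\}^d$ and $l$ even, $0<l<N$. Thus $|\Lambda|\ge ch^{-D}$. For $\tau\in\{-1,1\}^\Lambda$, define
$$
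r_\tau(x,t)=\eta h^\beta\sum_{(k,l)\in\Lambda}\tau_{kl}\,\varphi(x/h-k)\sum_{a\in\mathbb Z}w_a\theta_{a-l}\,\rho(t/h-a).
$$
Since $|ah|\le1+|a-l|$, we have $\sum_lw_a|\theta_{a-l}|\le C$ uniformly in $a$. Hence $\|r_\tau\|_\beta\le C\eta\le\min(L,1/2)$ for a small constant $\eta$. Let $Y\in\{-1,1\}$ have conditional mean $r_\tau(X,T)$. Then (B1) and (B2) hold.

The boxes $h(k+[0,1)^d)\times h(l+[-\frac12,\frac12))$, $(k,l)\in\Lambda$, are disjoint and lie in $[0,1]^D$. On such a box,
$$
r_\tau=\tau_{kl}\,\eta h^\beta w_l\,\varphi(x/h-k)\,\rho(t/h-l).
$$
The integral of its square over the box, under the design, is at least $c\eta^2ph^{2\beta+D}$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), if changing one sign gives a Kullback–Leibler divergence of at most one, then every estimator misclassifies a fixed fraction of the signs on average. In that case
$$
R_n(\beta)\ge c|\Lambda|\eta^2ph^{2\beta+D}\ge cpv^{-2\beta}.
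$$

*The divergence.* Fix $(k,l)$, and put $\Xi=w_J\theta_{J-l}\zeta$ and $\Gamma_j=\mathbb E\{\mathbb E(\Xi\mid W_j)^2\}$. The law of $(X_j,W_j)$ does not depend on $\tau$. Two laws on $\{-1,1\}$ with means $a,b\in[-\frac12,\frac12]$ have divergence at most $\frac43(a-b)^2$. Changing $\tau_{kl}$ therefore gives a total divergence of at most $C\eta^2h^{2\beta+d}p\sum_j\Gamma_j$. We claim that
$$
\Gamma_j\le Ch\,\frac p{p+\nu_j(v)} . \tag{4.11}
$$
Given (4.11), the divergence is at most $C\eta^2h^{2\beta+D}\bar I(v,p)\le C\eta^2$, which is at most one for small $\eta$.

It remains to prove (4.11). Write $\sigma=\sigma_j$, and let $f$ be the shape of $U_j$. Being continuous, $f$ is bounded below by a positive constant on some interval of length $b_0\in(0,1]$.

*Case $\sigma\le4h/b_0$.* Condition also on $J$ and $|\zeta|$, which can only increase $\Gamma_j$. Only the sign of $\zeta$ is then unknown. For $\sigma>0$, its two values give densities $f_\pm$ of $W_j$ that are translates of the density of $U_j$, at distance at most $h\sqrt p$ from each other. The conditional mean of the sign has second moment
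$$
\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac{Cph^2}{\sigma^2},
$$
by the finiteness of the Fisher information. This second moment is also at most one, including when $\sigma=0$. Since $\mathbb E\,w_J^2\theta_{J-l}^2\le Ch$, we get
$$
\Gamma_j\le Ch\min(1,ph^2/\sigma^2).
$$
In the present case $\nu_j(v)\le\varkappa_j(\sigma/h)\le C\sigma^2/h^2$, and (4.11) follows.

*Case $\sigma>4h/b_0$.* For each $z\in\mathbb R$, there are at least $\sigma b_0/(2h)$ integers $a$ for which the density of $U_j$ is at least $c/\sigma$ on all of $z-ah+[-h/4,h/4]$. They can be taken with $|ah|\le|z|+C$. Hence the density of $W_j$ satisfies $f_{W_j}(z)\ge c/(1+z^2)$.

The function $F(z)=\mathbb E(\Xi\mid W_j=z)f_{W_j}(z)$ has Fourier transform
$$
F^{\rm ft}(\omega)=c_hh\,e^{i\omega lh}\,\Theta(h\omega)\,\mathbb E\big(\zeta e^{i\omega h\sqrt p\,\zeta}\big)\,f^{\rm ft}(\sigma\omega),
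$$
which vanishes for $|\omega|\le1/h$. Put $\Phi=|f^{\rm ft}|+|(f^{\rm ft})'|$. Since $\mathbb E\zeta=0$, both $F^{\rm ft}$ and its derivative are bounded by $Ch^2\sqrt p\,|\omega|\Phi(\sigma\omega)$ for $|\omega|\ge1/h$. With $y=\sigma/h\ge1$, Parseval's identity gives
$$
\Gamma_j\le C\int(1+z^2)F(z)^2\,dz\le Chp\,y^{-3}\int_{|\omega|\ge y}\omega^2\Phi(\omega)^2\,d\omega .
$$
This is at most $Chp\,y^{-2\alpha}$ for an ordinary smooth shape, because $\alpha>3/2$, and at most $Chp\,e^{-cy^\gamma}$ for a supersmooth one. As $\sigma v\le y/C_4$, both bounds are at most $Chp/\{1+\nu_j(v)\}$ once $C_4$ is large. This proves (4.11). $\square$

### Proof of Theorem 2

Only the upper bound is needed. Take $\beta_-=\beta_+=\beta$, and note that $A=1$. Put $\mu=2\bar\lambda(\beta)$. We may assume that $\mu$ is below a small constant, since otherwise $\widehat r=0$ suffices. We first show that
$$
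\Sigma:=\sum_{s\ge0:\ 2^{2\beta s}\mu\le1}M_\beta(2^s,\mu)^{-1/2}\le C. \tag{4.12}
$$

By (4.3), for each such $s$ some group contributes at least $1/G$ to $M_\beta(2^s,\mu)$. For a group of size $n'$, scale comparable to $\sigma$ and order $\alpha$, the reciprocal of its contribution is comparable to
$$
\frac{1}{n'\mu^2}\Big(\mu2^{sD}+\sigma^22^{s(D+2-2\beta)}+\sigma^{2\alpha}2^{s(D+2\alpha-2\beta)}\Big).
$$
If $\sigma\ge\sigma_0$, the last term dominates the middle one, which we then drop. By (C2), each remaining term is zero or a geometric sequence in $s$ with ratio different from one. On the levels where this group contributes at least $1/G$, these terms are bounded by $CG$. Their square roots therefore have a bounded sum over those levels. Summing over the groups proves (4.12).

Let $\epsilon=c_2\mu$, and let $\bar k$ be the first $k$ with $\delta_k^2<C_0\mu$, where $C_0\ge\max(1,C_2^2)$ is large. For $k<\bar k$, write $i=\bar k-k$ and put $u_k=2i$. Assign each index independently to at most one block, choosing $\mathcal J_k$ with probability $2^{-i}$.

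We have $2^{-i}\ge c\sqrt\mu$, and there are at most $C\log^2(1/\mu)$ pairs $(k,s)$. By (4.4), for small $\mu$ some assignment satisfies
$$
M_\beta(2^s,\mu;\mathcal J_k)\ge2^{-i-1}M_\beta(2^s,\mu)
$$
for all $k<\bar k$ and all $s$ in (4.12). Since $\delta_k^2\ge4^{i-1}C_0\mu$, inequality (4.2) bounds the left side of (4.8) by $\Sigma\,(16\,i2^{-i}/C_0)^{1/2}\le c_2$. Lemma 4 with $k^*=\bar k$ gives
$$
\mathcal R(\widehat r,P)\le\delta_{\bar k}^2\Big(1+\sum_{i\ge1}4^ie^{-2i}\Big)\le C\mu.\qquad\square
$$

### Proof of Corollary 1

We use $M_\beta$ with $A=1$. A value $\lambda$ is then feasible exactly when $M_\beta(v,\lambda)\le1$ for some $1\le v\le\lambda^{-1/(2\beta)}$.

If $\beta\le1+D/2$, then $v^{D-2\beta}\nu_j(v)$ is nondecreasing, so $M_\beta(v,\lambda)$ is nonincreasing in $v$. We may therefore take $v=\lambda^{-1/(2\beta)}$, that is, $p=1$. This proves the first part.

For the second part, we may assume that $q$ is large. Put $\lambda=q^{-2\beta G}\asymp n^{-2\beta/(2\beta+D)}$. For $1\le v\le q^G$ we have $\sigma_{(i)}v\le1$, so $\nu_j(v)\asymp\sigma_j^2v^2$. Laboratory $i$ therefore contributes to $M_\beta(v,\lambda)$ an amount comparable to
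$$
\big\{(v/q^i)^D+(q^{i-1}/v)^\Delta\big\}^{-1}.
$$
This is at least $1/2$ on $[q^{i-1},q^i]$, so (4.2) gives $\bar\lambda(\beta)\le C\lambda$. The reverse inequality follows from $\bar I(v,1)\le n$.

Now discard laboratory $i$ and take $v=q^{i-1/2}$. The others contribute at most $Cq^{-\min(\Delta,D)/2}$. Let $a=cq^{\min(\Delta,D)/4}$. Then $a\lambda v^{2\beta}\le aq^{-\beta}\le1$, and by (4.2) the value $a\lambda$ is feasible. The second part of Theorem 1 gives the stated lower bound.

Finally, laboratory $G$ alone has $\bar I(v,1)\asymp n$ for $v\le q^G$, and $\bar I(v,1)\le n$ for all $v$. This gives the last assertion. $\square$

### Proof of Corollary 2

Since $\bar I(v,ap)\le a\bar I(v,p)$ for $a\le1$, a constant factor in the feasibility condition changes $\bar\lambda$ by at most a constant factor.

In the first part, $\bar I(v,p)\asymp n_0p+np^2v^{-2\alpha}$. Hence
$$
\bar\lambda(\beta)\asymp\sup_{v\ge1}\min\{v^{-2\beta},\ v^D/n_0,\ n^{-1/2}v^{-\kappa}\}.
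$$
Only the middle term increases with $v$. The supremum is therefore the smaller of the two suprema obtained by pairing it with each of the other terms. The first pairing gives $n_0^{-2\beta/(2\beta+D)}$. The second gives the smaller of the last two terms in the statement. Theorem 2 concludes the argument. Omitting either term of $\bar I$ gives the risks of the separate subsamples.

In the second part, by monotonicity, $\bar I(v,p)$ differs by at most $1$ from
$$
n\tau v^{-\tau}\int_0^v\frac{p^2y^{\tau-1}}{p+\varkappa(y)}\,dy\asymp n\,v^{-\tau}p^{1+\min(\tau,2)/2},
$$
with an additional factor $\log(e/p)$ when $\tau=2$. Apart from this factor, the largest feasible value at frequency $v$ is comparable to a power of $v$ on $[1,n^{1/(2\beta+D+\tau)}]$, and to $v^{-2\beta}$ beyond. Its supremum is thus reached, in order of magnitude, at an endpoint of this interval. The two endpoints give the two exponents in $\varrho$, and Theorem 1 applies. $\square$
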